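# The exact price of full Bayes for data integration in variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** External information can enter Bayesian variable selection through a model prior that is fixed in advance (full Bayes) or estimated from the data (empirical Bayes). We determine how much the second option can gain, in Gaussian linear regression with known variance and Zellner's prior on the coefficients. Suppose that some procedure recovers the true model uniformly over a set defined by arbitrary, diverging betamin conditions. For nearly orthonormal designs, we construct a fixed model prior that is consistent once each betamin bound $a$ is raised to $(1+\varepsilon)f(a,L)$. Here $L=\sqrt{2\log s}$, $s$ is the number of active covariates, and $f(a,L)$ equals $a+L$ for $a\ge L$ and $\sqrt{2(a^2+L^2)}$ for $a\le L$. The function $f$ cannot be improved at any ratio $a/L$: in suitable problems a two-step empirical Bayes procedure gains the whole difference, while marginal maximum likelihood does not. When $L$ is negligible relative to the signals the difference vanishes. There is then a sharp threshold, given by a Kraft-type inequality, and full Bayes attains it. For general designs the conversion holds up to a restricted eigenvalue factor. We apply the results to any number of arbitrary meta-covariates.

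## 1. Introduction

An analyst who selects among $p$ covariates often has annotations, lists or estimates from earlier studies. Such meta-covariates $Z$ are commonly used to set prior inclusion probabilities, through hyper-parameters $\omega$ (van de Wiel et al., 2019). One may integrate $\omega$ out, which leaves a fixed prior on models, or estimate it from the outcome $y$.

Rognon-Vael and Rossell (2025), building on Rognon-Vael, Rossell and Zwiernik (2025), studied one meta-covariate that splits the covariates into a fixed number of blocks. They proved that a two-step empirical Bayes procedure selects consistently under milder conditions than methods that ignore $Z$. They argued that full Bayes cannot deliver such benefits, because its model prior does not respond to $y$, and they left open the case of many meta-covariates. Their argument leads to a question that no comparison of two particular methods can settle. Is there anything that a data-dependent model prior can achieve and that no fixed model prior can?

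We answer this for Gaussian regression with known variance, when the coefficients have Zellner's prior and $Z$ enters only the model prior. The answer is the function

$$
f(a,L)=\max_{0\le x\le L}\Big\{x+\sqrt{a^2+L^2-x^2}\Big\}=
\begin{cases}\sqrt{2(a^2+L^2)},& a\le L,\\ a+L,& a\ge L,\end{cases}\tag{1}
$$

with $L=\sqrt{2\log s}$, where $s$ is the number of active covariates. Suppose that a procedure succeeds whenever the standardized signals exceed certain diverging bounds $a_j$, which may depend in any way on $Z$ and on the true support. For nearly orthonormal designs we prove the following.

1. Some fixed model prior succeeds whenever the signals exceed $(1+\varepsilon)f(a_j,L)$.
2. For every ratio $a/L$, there are problems where empirical Bayes succeeds at $a$ and every fixed prior fails at $(1-\varepsilon)f(a,L)$. Marginal maximum likelihood fails there too.
3. If $L=o(\min_j a_j)$, an explicit inequality gives the sharp threshold for consistent selection, and a fixed prior attains it.

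Earlier comparisons of empirical and full Bayes take the family of priors as given. They ask whether the two posteriors merge (Petrone et al., 2014; Rizzelli et al., 2024) or how they differ (Scott and Berger, 2010; Castillo and Mismer, 2018). Classical complete class theorems (Wald, 1950) do not apply to our question, because they need the freedom to choose the prior on the coefficients as well. Sharp thresholds for unstructured supports were obtained by Butucea et al. (2018); see Ndaoud and Tsybakov (2020) for random designs. Kraft's inequality is a standard sufficient condition for penalized model selection (Barron and Cover, 1991; Barron et al., 1999), and it was recently used for consistency over structured model collections by Zhang et al. (2026). We need a conditional version of it, which we show to be necessary. The power of fixed regularizers has also been studied in classification (Asilis et al., 2024). To our knowledge, the conversion in item 1, its exact cost, and the threshold for arbitrary classes are new.

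Section 2 discusses the ways in which a prior can adapt, and Section 3 sets up the problem. Section 4 states the main results and Section 5 applies them to meta-covariates. Section 6 discusses limitations. All proofs are in the supplementary sections.

## 2. Empirical Bayes

We identify a model with its set of covariates $S\subseteq\{1,\dots,p\}$. A fixed prior can adapt even though it does not depend on $y$. Suppose that covariates are included independently with log-odds $z_j^T\omega$, and that $\omega$ has a hyper-prior. The marginal prior then satisfies

$$
\frac{\pi(S\cup\{j\})}{\pi(S)}=\int e^{z_j^T\omega}\,\pi(\omega\mid S)\,d\omega,\qquad j\notin S .
$$

Thus the penalty for adding $j$ is learned from the other covariates in the model.

The most common form of empirical Bayes is closely tied to a fixed prior. Let $\pi(\cdot\mid\omega)$ be any family of model priors, let $h$ be a bounded hyper-prior density (possibly constant), and let

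$$
\hat\omega\in\arg\max_\omega\; h(\omega)\sum_T p(y\mid T)\,\pi(T\mid\omega).\tag{2}
$$

Define $\bar\pi(T)\propto\sup_\omega h(\omega)\pi(T\mid\omega)$, a version of the normalized maximum likelihood distribution of Shtarkov (1987).

**Proposition 1.** *For any positive marginal likelihoods $p(y\mid T)$ and any model $S$,*

$$
\pi(S\mid y,\hat\omega)\le \frac{\bar\pi(S\mid y)}{\max_T\bar\pi(T\mid y)} .
$$

Hence a model on which this empirical Bayes posterior concentrates is nearly a posterior mode under a fixed prior.

Two-step procedures are different. They find a set $A$ of covariates and use it to set the penalties of the others. The penalties obtained from different sets $A$ need not be the conditional odds of any joint distribution. We want to know how much this extra freedom is worth.

## 3. Framework

Let $y=X\theta+\xi$ with $\xi\sim N(0,I_n)$, where the $p$ columns of $X$ have unit Euclidean norm. With standardized covariates and error variance $\phi$, our $\theta_j$ is $\sqrt{n/\phi}$ times the usual coefficient. Both $X$ and $Z$ are fixed. Under Zellner's prior $\theta_T\sim N(0,gn(X_T^TX_T)^{-1})$,

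$$
\pi(T\mid y)\propto\pi(T)\,(1+gn)^{-|T|/2}\exp\{\tau\|P_Ty\|^2/2\},\qquad \tau=\frac{gn}{1+gn},\tag{3}
$$

where $P_T$ projects onto the span of $X_T$.

We write $S$ for the support of $\theta$. A posterior is *consistent on* a set of parameters if $E_\theta[\pi(S\mid y)]\to1$ uniformly over that set. A *selector* is any possibly randomized estimator $\hat S$, for instance the mode of an empirical Bayes posterior.

**Definition.** A set $\Theta\subseteq\mathbb R^p$ is a *betamin class* if, whenever $a\in\Theta$, it contains every $\theta$ with the same support as $a$ and $|\theta_j|\ge|a_j|$ for all $j$.

Every guarantee of the form "the support is admissible and the signals are large enough" describes a betamin class. The bounds may depend on $Z$, on the covariate and on the whole support. A union of betamin classes is again one, so adaptation to an unknown $\omega$ is covered.

Let $\mathcal S$ be the family of supports in $\Theta$, $s$ their largest size, and $a_{\min}$ the infimum of the non-zero magnitudes in $\Theta$. Let $\rho$ and $\Lambda$ be the smallest and largest eigenvalues of $X_{S\cup T}^TX_{S\cup T}$ over $S,T\in\mathcal S$. Our asymptotic statements refer to the following conditions.

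**A1.** $\rho>0$ and $gn\to\infty$.

**A2.** $a_{\min}\to\infty$.

**A3.** $\rho\to1$ and $\Lambda\to1$.

**A4.** $\log s=o(a_{\min}^2)$.

Condition A3 is what we mean by a nearly orthonormal design. It allows $p\gg n$. For example, it holds in probability for normalized i.i.d. Gaussian designs when $s\log p=o(n)$.

## 4. Theory for variable selection consistency

### 4.1 A condition that every procedure needs

For $S\in\mathcal S$ and $A\subsetneq S$, let

$$
\Delta(A,S)=\inf\{\|a_{S\setminus A}\|: a\in\Theta,\ \operatorname{supp}(a)=S\}.
$$

This is the least signal left to detect once $A$ has been found. With $\Phi$ the standard normal distribution function, our conditional Kraft inequality is

$$
\sum_{S\in\mathcal S:\,S\supsetneq A}\Phi(-\Delta(A,S))\le1\qquad\text{for every }A\subseteq\{1,\dots,p\}.\tag{K}
$$

**Theorem 1.** *Let $\Theta$ be a betamin class, $\beta\in(0,1/2]$ and $z_\beta=\Phi^{-1}(1-\beta)$. If a selector satisfies $P_\theta(\hat S=S)\ge\beta$ for all $\theta\in\Theta$, then*

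$$
\sum_{S\in\mathcal S:\,S\supsetneq A}\Phi(-\Delta(A,S)-z_\beta)\le1\qquad\text{for every }A .
$$

*In particular, (K) holds if $\beta=1/2$.*

No eigenvalue condition is needed here.

### 4.2 Consistency for full Bayes

Inequality (K) gives a separate set of weights for each $A$, with no compatibility between them. The next theorem merges these weights into one prior.

**Theorem 2.** *Let $\Theta$ be a betamin class that satisfies (K), with $\rho>0$. Let $\eta,\delta\in(0,1/2]$ and $gn\ge1/\eta$, and put*

$$
C_\eta=\frac{\sqrt{2\pi}}{\eta}\,e^{(1+1/\eta)/2},\qquad L_S=\sqrt{2\log\frac{C_\eta\max(|S|,1)}{\delta^2}} .
$$

*For each condition below there is a model prior, not depending on $y$, with the following property. If $\theta$ has the same support $S$ as some $a\in\Theta$ and the condition holds for all $j\in S$, then $E_\theta[\pi(S\mid y)]\ge1-5\delta$.*

$$
\text{(i)}\quad|\theta_j|\ge\sqrt{\frac{1+\eta}{1-\eta}}\,\frac{\sqrt\Lambda}{\rho}\,f(|a_j|,L_S),
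\qquad\qquad
\text{(ii)}\quad|\theta_j|\ge2\sqrt{\frac{(1+\eta)(a_j^2+L_S^2)}{\rho}} .
$$

The prior is explicit. Consider a walk on models that discards some covariates and then adds others according to the weights in (K). The prior is a rescaled power of the total weight of all walks that end at a given model. Theorems 1 and 2 together convert any procedure into a fixed prior.

**Corollary 1.** *Assume A1–A2 and fix $\varepsilon>0$. Suppose that some selector has $P_\theta(\hat S=S)\ge1/2$ throughout the betamin class $\Theta$, or only that (K) holds.*

*(i) Under A3, some fixed prior is consistent on the set of $\theta$ that share their support $S$ with some $a\in\Theta$ and satisfy*

$$
|\theta_j|\ge(1+\varepsilon)\,f\big(|a_j|,\sqrt{2\log|S|}\big)\qquad\text{for all }j\in S.
$$

*(ii) Without A3, the same holds with the bound $(2+\varepsilon)\sqrt{(a_j^2+2\log|S|)/\rho}$.*

When $|a_j|\ge\sqrt{2\log|S|}$, the cost in (i) is the additive margin $\sqrt{2\log|S|}$. Standard betamin conditions already include such a margin. Conditions A3 and A5 of Rognon-Vael and Rossell (2025) do so, with a larger constant. Under A4 the margin is negligible, and we obtain a sharp threshold for every betamin class.

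**Corollary 2.** *Assume A1–A4 and fix $\varepsilon\in(0,1)$. If (K) holds for all large $n$, some fixed prior is consistent on $(1+\varepsilon)\Theta$. If (K) fails for all large $n$, then every selector satisfies $\inf_{\theta\in(1-\varepsilon)\Theta}P_\theta(\hat S=S)\to0$.*

In this regime no way of using $Z$ improves on the best fixed prior by a constant factor in signal strength.

### 4.3 Where empirical Bayes is strictly better

Without A4 the cost in Corollary 1 is unavoidable, and both branches of (1) are exact.

**Theorem 3.** *Fix $\alpha>0$ and $\varepsilon\in(0,1)$. Let $s\to\infty$, $L=\sqrt{2\log s}$ and $a=\alpha L$. There exist $p=s^{O(1)}$, a family of supports of size at most $s$, and a labelling of the covariates in each support as weak or strong, for which the following holds. Let $\Theta(u,v)$ be the class in which weak signals have magnitude at least $u$ and strong signals at least $v$. Suppose that $X^TX=I_p$ and $gn\to\infty$.*

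*(i) For $M=CL$, with $C$ depending on $(\alpha,\varepsilon)$, a two-step empirical Bayes posterior is consistent on $\Theta(a,M)$.*

*(ii) Let $\mu=(1-\varepsilon)f(a,L)$, and let $M'>0$ be any sequence, however large. For every sequence of fixed model priors,*

$$
\inf_{\theta\in\Theta(\mu,M')}E_\theta[\pi(S\mid y)]\to0 .
$$

*The same holds for $\pi(S\mid y,\hat\omega)$ with $\hat\omega$ as in (2), whatever the family of priors.*

A fixed prior must have a least favoured model. In our construction, every covariate of that model pays the full multiplicity penalty. The two-step procedure avoids this penalty, because the pattern of weak and strong signals tells it where to look.

## 5. Examples

### 5.1 Arbitrary learning rules

A *learning rule* assigns to each set $A$ a probability vector $w^A$ on the covariates. It could come from a logistic regression of membership in $A$ on $Z$, from a kernel smoother, or from any other classifier.

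**Proposition 2.** *Let $\Theta_w$ be the set of vectors $a$ whose support $S$ has the following property: for every $A\subsetneq S$, some $j\in S\setminus A$ satisfies $a_j^2\ge2\log(2/w_j^A)$. Then $\Theta_w$, and every betamin class contained in it, satisfies (K).*

The property says that, whichever part of the support has been found, the rule gives enough weight to at least one remaining signal. Theorem 2 then provides a fixed prior that does the work of the rule, although the vectors $w^A$ may be mutually incompatible.

### 5.2 Many meta-covariates

Let $Z$ be any $p\times q$ matrix that includes an intercept. For $S\ne\emptyset$, define

$$
p_Z(S)=\inf\Big\{\sum_{j=1}^pe^{z_j^T\omega}:\ z_j^T\omega\ge0\text{ for all }j\in S\Big\}\in[\,|S|,p\,].
$$

This is an effective number of covariates. Suppose that an oracle knows $S$ and chooses log-linear prior odds that sum to one. The least value to which it can bring the largest penalty $-z_j^T\omega$ on $S$ is $\log p_Z(S)$. If $Z$ defines blocks, $p_Z(S)$ is the total size of the blocks that meet $S$.

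**Corollary 3.** *Each $S\neq\emptyset$ has a subset $B(S)$ of at most $q$ covariates, determined by $Z$ and $S$, for which the following holds. Let $p\to\infty$, assume A1 and A3 for the family of all supports of size at most $s$, and fix $\varepsilon>0$. Some fixed prior is consistent on the set of $\theta$ with $|S|\le s$ and*

$$
\frac{|\theta_j|}{1+\varepsilon}\ge\sqrt{2\log|S|}+
\begin{cases}\sqrt{2\log p},&j\in B(S),\\[2pt] \sqrt{2\log\max\{p_Z(S),\log p\}},&j\in S\setminus B(S).\end{cases}
$$

So for all but $q$ signals, $p$ is replaced by the oracle's effective number. We assume nothing about the distribution of $Z$ or the growth of $q$, and the support need not come from a logistic model.

In the worst case the number of exceptions has the right order. Take $z_j=(1,j,\dots,j^{q-1})$ and $k=\lfloor(q-1)/2\rfloor\ge1$. Every $S$ of size $k$ has $p_Z(S)=k$, as one sees by taking $z_j^T\omega=-t\prod_{i\in S}(j-i)^2$ with $t\to\infty$. Suppose that a class allows each such $S$ to have one signal of magnitude $a$. By counting, some set $A$ of size $k-1$ is completed by such a signal in at least $(p-k+1)/k$ ways. If a selector succeeds with probability $1/2$, Theorem 1 forces $a^2\ge(2-o(1))\log(p/k)$ as $p/k\to\infty$.

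## 6. Discussion

Within our framework, the claim that empirical Bayes can do more than full Bayes is false to first order when $\log s$ is small relative to the squared signals. It is true in general, and (1) gives the largest possible gain. The extremal gain comes from a two-step procedure and is unavailable to marginal maximum likelihood.

The results have limits. The sharp constants need nearly orthonormal designs. We give no efficient algorithm for evaluating the prior of Theorem 2. The classes in Theorem 3 are built to be extremal, and we do not suggest that such gains are typical. That theorem also keeps the prior on the coefficients fixed, so it does not cover priors under which the magnitudes depend on $Z$ and on the support. Unknown variance and non-Gaussian likelihoods remain open.

## Supplementary material

## 7. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Take $\bar\pi$ unnormalized, and write $p(y\mid\omega)$ for the sum in (2). For every $T$,

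$$
p(y\mid T)\bar\pi(T)\le\sup_\omega h(\omega)p(y\mid\omega)=h(\hat\omega)p(y\mid\hat\omega).
$$

Therefore

$$
\pi(S\mid y,\hat\omega)=\frac{p(y\mid S)\,h(\hat\omega)\pi(S\mid\hat\omega)}{h(\hat\omega)p(y\mid\hat\omega)}\le\frac{p(y\mid S)\bar\pi(S)}{\max_Tp(y\mid T)\bar\pi(T)} .\qquad\blacksquare
$$

**Proof of Theorem 1.** We use a change of measure of the kind familiar from converse bounds in coding (Polyanskiy et al., 2010).

Fix $A$ and $t>0$. For each $S\in\mathcal S$ with $S\supsetneq A$, choose $\theta^S\in\Theta$ with support $S$ and $\|\theta^S_{S\setminus A}\|\le\Delta(A,S)+t$. The columns of $X$ have unit norm, so the average of $\|X_{S\setminus A}\theta^S_{S\setminus A}\|^2$ over all sign changes is $\|\theta^S_{S\setminus A}\|^2$. We may therefore choose signs such that

$$
\|X_{S\setminus A}\theta^S_{S\setminus A}\|\le\Delta(A,S)+t .
$$

Next, replace the entries in $A$ of all these finitely many vectors by one common large number $M$. The vectors remain in $\Theta$.

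Let $Q=N(MX_A\mathbf 1,I_n)$. Each $P_{\theta^S}$ is a shift of $Q$ by a vector of norm at most $\Delta(A,S)+t$. Since $P_{\theta^S}(\hat S=S)\ge\beta$, the Neyman–Pearson lemma gives

$$
Q(\hat S=S)\ge\Phi(-z_\beta-\Delta(A,S)-t).
$$

These events are disjoint. Sum over $S$ and let $t\to0$. $\blacksquare$

## 8. Proofs of Theorem 2 and Corollaries 1–2

### 8.1 Auxiliary results

We use two elementary facts. First, if the posterior odds of the models $T\ne S$ against $S$ are $x_T^r$ with $r\ge1$, then

$$
1-\pi(S\mid y)\le\min\Big\{1,\sum_{T\ne S}x_T\Big\}.\tag{4}
$$

Second, if $V\in\mathbb R^k$ is centred Gaussian with covariance at most $I_k$, then

$$
E\exp\{(1-\eta)\|V\|^2/2\}\le\eta^{-k/2}.\tag{5}
$$

The next lemma constructs the prior.

**Lemma 1.** *Let $w(A,S)\ge0$ be given for $A\subsetneq S\in\mathcal S$, with $\sum_{S\supsetneq A}w(A,S)\le1$ for every $A$, and put $w(S,S)=1$. For $b\ge1$, $\delta\in(0,1/2]$ and distinct $T,S\in\mathcal S$, define*

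$$
K(T,S)=b^{|T\setminus S|}\Big(\frac{\delta^2}{b|S|}\Big)^{|S\setminus T|}w(S\cap T,S),
$$

*where a factor with exponent zero equals one. There is a positive function $\nu$ on $\mathcal S$ such that*

$$
\sum_{T\ne S}\nu(T)K(T,S)\le4\delta\,\nu(S)\qquad\text{for every }S\in\mathcal S .
$$

*Proof.* Let $\varphi(S)=|S|!\,(b/\delta)^{|S|}$ and $\tilde K(T,S)=K(T,S)\varphi(S)/\varphi(T)$, with zero diagonal. Write $A=S\cap T$, $k=|T\setminus A|$ and $d=|S\setminus A|$. Since $|S|!/|A|!\le|S|^d$,

$$
\tilde K(T,S)\le\frac{|A|!}{|T|!}\,\delta^{k+d}\,w(A,S).
$$

Fix $T$. For each $A\subseteq T$, the sum of $\delta^dw(A,S)$ over $S\supseteq A$ is at most $1+\delta$. Moreover,

$$
\sum_{A\subseteq T}\frac{|A|!}{|T|!}\,\delta^{|T\setminus A|}=\sum_{k=0}^{|T|}\frac{\delta^k}{k!}\le e^\delta .
$$

The term $A=S=T$ equals one and is excluded. Hence every row sum of $\tilde K$ is at most $e^\delta(1+\delta)-1\le3\delta$.

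It follows that the row vector

$$
\psi=\sum_{l\ge0}\mathbf 1^T\big(\tilde K/(4\delta)\big)^l
$$

is finite and positive, and it satisfies $\psi\tilde K\le4\delta\psi$. Take $\nu=\psi/\varphi$. $\blacksquare$

Now fix $\theta$ and $a$ as in Theorem 2. For $T\in\mathcal S$, let $D=S\setminus T$, $F=T\setminus S$ and $G_T=(\|P_Ty\|^2-\|P_Sy\|^2)/2$.

**Lemma 2.** *Let $\lambda=(1-\eta)\rho/\Lambda$ under condition (i), and $\lambda=1/2$ under condition (ii). There is an event $\mathcal E$ with $P(\mathcal E^c)\le\delta$ such that, for all $T\in\mathcal S$,*

$$
E\big[1_{\mathcal E}\,e^{\lambda G_T}\big]\le\eta^{-(|F|+|D|)/2}\exp\Big\{-\frac{(1+\eta)\|a_D\|^2+|D|L_S^2}{2}\Big\}.\tag{6}
$$

*Proof under (i).* Let $\hat\theta$ be the least-squares estimate under $S$, padded with zeros. Let $\zeta=X^T(I-P_S)\xi$, so that $\zeta_S=0$. For any $v$ supported on $T$,

$$
\begin{aligned}
\|y-Xv\|^2-\|y-X\hat\theta\|^2&=\|X(\hat\theta-v)\|^2-2\zeta_F^Tv_F\\
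&\ge\rho\|\hat\theta_D\|^2+\rho\|v_F\|^2-2\zeta_F^Tv_F\\
&\ge\rho\|\hat\theta_D\|^2-\|\zeta_F\|^2/\rho .
\end{aligned}
$$

The minimum of the left-hand side over $v$ is $-2G_T$. Thus

$$
2\lambda G_T\le(1-\eta)\|\zeta_F\|^2/\Lambda-\lambda\rho\|\hat\theta_D\|^2.\tag{7}
$$

Put $u=\sqrt\rho\,(\hat\theta_S-\theta_S)$. The vectors $u$ and $\zeta_F/\sqrt\Lambda$ are independent and centred Gaussian, with covariances at most the identity. Let $\mathcal E=\{|u_j|\le L_S\text{ for all }j\in S\}$. Then $P(\mathcal E^c)\le|S|e^{-L_S^2/2}\le\delta$.

On $\mathcal E$, the number $x=\sqrt{1-\eta}\,|u_j|$ lies in $[0,L_S]$. The function $f$ is homogeneous and increasing, so condition (i) and (1) give

$$
\sqrt{\lambda\rho}\,|\theta_j|\ge f\big(\sqrt{1+\eta}\,|a_j|,L_S\big)\ge x+\sqrt{(1+\eta)a_j^2+L_S^2-x^2}.
$$

Since $\lambda\le1-\eta$, we also have $\sqrt{\lambda\rho}\,|\hat\theta_j|\ge\sqrt{\lambda\rho}\,|\theta_j|-x$. Therefore

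$$
\lambda\rho\,\hat\theta_j^2\ge(1+\eta)a_j^2+L_S^2-(1-\eta)u_j^2 .
$$

Insert this in (7), and apply (5) to $u_D$ and to $\zeta_F/\sqrt\Lambda$.

*Proof under (ii).* Let $\mathcal E$ be the whole sample space and $v=(I-P_T)X\theta$. Then $v=X(\theta-\theta')$ for some $\theta'$ supported on $T$, so $\|v\|^2\ge\rho\|\theta_D\|^2$. Expanding the squares,

$$
2G_T=-\|v\|^2-2v^T\xi+\|P_T\xi\|^2-\|P_S\xi\|^2\le-\|v\|^2-2v^T\xi+\|(P_T-P_{S\cap T})\xi\|^2 .
$$

The last term is $\chi^2_{|F|}$, and it is independent of $v^T\xi$ because $P_Tv=0$. Hence $Ee^{G_T/2}\le2^{|F|/2}e^{-\|v\|^2/8}$. Condition (ii) and $\eta\le1/2$ now give (6). $\blacksquare$

### 8.2 Proof of Theorem 2

Apply Lemma 1 with $w(A,S)=\Phi(-\Delta(A,S))$ and $b=\eta^{-1/2}$. Define

$$
\pi(T)\propto(1+gn)^{|T|/2}\,\nu(T)^{\tau/\lambda},\qquad T\in\mathcal S,
$$

and give probability zero to all other models. This prior does not depend on $y$, $\theta$ or $a$.

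For $x\ge0$, integrating the normal density over $[x,x+1]$ gives

$$
\Phi(-x)\ge\frac{e^{-(x+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-(1+\eta)x^2/2}}{\eta C_\eta}.
$$

If $D\ne\emptyset$, then $\|a_D\|\ge\Delta(S\cap T,S)$. By the definition of $L_S$, the right-hand side of (6) is then at most

$$
b^{|F|}\Big(\frac{\delta^2}{b|S|}\Big)^{|D|}(\eta C_\eta)^{1-|D|}\,w(S\cap T,S)\le K(T,S).
$$

If $D=\emptyset$, it equals $b^{|F|}=K(T,S)$.

By (3), the posterior odds of $T$ against $S$ are $\{e^{\lambda G_T}\nu(T)/\nu(S)\}^{\tau/\lambda}$. Since $gn\ge1/\eta$, we have $\tau\ge1-\eta\ge\lambda$. So (4) and Lemmas 1–2 give

$$
E_\theta[1-\pi(S\mid y)]\le\delta+\sum_{T\ne S}\frac{\nu(T)}{\nu(S)}K(T,S)\le5\delta .\qquad\blacksquare
$$

### 8.3 Proofs of Corollaries 1 and 2

For Corollary 1, Theorem 1 gives (K). Fix $\eta$ small in terms of $\varepsilon$. By A2, we may let $\delta\to0$ so slowly that $\log(C_\eta/\delta^2)=o(a_{\min}^2)$. Then $L_S\le\sqrt{2\log|S|}+o(a_{\min})$ uniformly over non-empty $S$. The functions $f(a,L)$ and $\sqrt{a^2+L^2}$ are at least $a$ and are $\sqrt2$-Lipschitz in $L$. For large $n$ the stated bounds therefore imply those of Theorem 2.

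For Corollary 2, A4 gives $f(|a_j|,\sqrt{2\log|S|})=(1+o(1))|a_j|$ uniformly, so the first claim follows from Corollary 1. For the second, suppose that along a subsequence some selector succeeds with probability at least a fixed $\beta\in(0,1/2]$ on $(1-\varepsilon)\Theta$. Theorem 1 gives $\sum_{S\supsetneq A}\Phi(-(1-\varepsilon)\Delta(A,S)-z_\beta)\le1$ for all $A$. Eventually $\varepsilon\Delta(A,S)\ge\varepsilon a_{\min}\ge z_\beta$, so (K) holds, a contradiction. $\blacksquare$

## 9. Proof of Theorem 3

As $X^TX=I_p$, we may work with $X^Ty$. We write its entries as $y_j=\theta_j+\xi_j$, with independent standard normal $\xi_j$.

### 9.1 Construction

Let $\alpha_0=(1-\varepsilon/2)\alpha$ and $\gamma=\min\{1,(1+\alpha_0^2)/2\}$, and set

$$
n_0=\lceil s^{\alpha_0^2}\rceil,\qquad Q=\lceil s^{1-\gamma}\rceil,\qquad m=\lfloor s/(2Q)\rfloor,\qquad N=n_0Q .
$$

The maximum that defines $f(\alpha_0,1)$ is attained at $x=\sqrt\gamma$. Hence

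$$
\sqrt{2\log N}+\sqrt{2\log m}=(f(\alpha_0,1)+o(1))L\ge(1-\varepsilon/2-o(1))f(a,L).\tag{8}
$$

Let $\mathcal I=\{1,\dots,m\}\times\mathbb F_2\times\mathbb Z_Q$ be a set of $2mQ\le s$ *positions*. The covariates are the pairs $(i,k)$ with $i\in\mathcal I$ and $0\le k<N$, so $p=|\mathcal I|N$. Each $c\in\{0,\dots,N-1\}^{\mathcal I}$ defines a *full* support $S_c=\{(i,c_i):i\in\mathcal I\}$. Deleting one covariate from a full support gives a *punctured* support. Our family consists of all full and punctured supports.

**Lemma 3.** *Let $\ell=\lceil\log_2(p+1)\rceil$ and $J=4\ell$. There is a matrix $H\in\mathbb F_2^{m\times p}$ such that, for every $d\ge1$ and every set of at least $Jd$ rows, the vectors of Hamming weight at most $2d$ annihilated by these rows span a space of dimension less than $J$.*

*Proof.* Draw $H$ uniformly. It suffices to consider sets of exactly $Jd$ rows, of which there are at most $2^{\ell Jd}$. There are at most $2^{2\ell dJ}$ choices of $J$ vectors of weight at most $2d$. If these vectors are linearly independent, the given rows annihilate all of them with probability $2^{-J^2d}$. The probability of failure is thus at most $\sum_{d\ge1}2^{-\ell Jd}<1$. $\blacksquare$

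Fix such an $H$, with rows $H_u$. Call the position $(u,\sigma,v)$ *weak for $c$* if

$$
H_u1_{S_c}=\sigma\quad\text{in }\mathbb F_2,\qquad\text{and}\qquad\sum_{v'\in\mathbb Z_Q}c_{(u,\sigma,v')}\equiv v\pmod Q.\tag{9}
$$

The second equation borrows the modular-sum strategy of hat guessing games (Butler et al., 2008). The set $W(c)$ of weak positions contains exactly one position for each $u$, so $|W(c)|=m$. The covariates of $S_c$ at these positions are weak and the others are strong. All covariates of a punctured support are strong. The labels $(i,k)$ and the columns of $H$ play the role of meta-covariates.

Suppose that $R\subseteq W(c)\cap W(c')$ and that $c,c'$ agree outside $R$. Since $R$ contains at most one position for each $u$, (9) gives

$$
c_i'\equiv c_i\pmod Q\quad\text{and}\quad H_u(1_{S_c}+1_{S_{c'}})=0\qquad\text{for all }i=(u,\sigma,v)\in R.\tag{10}
$$

### 9.2 Proof of part (i)

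Choose $\alpha_1\in(\alpha_0,\alpha)$ and $\eta\in(0,1/2)$ with $(1-\eta)\alpha_1^2/(1+\eta)>\alpha_0^2$. Put $\kappa=\alpha_1^2\log s$. Take $M=CL$ with $C$ large, and in particular $M\ge\max\{8a,16\sqrt{\log p}\}$. The procedure is as follows.

1. Let $\hat A=\{j:|y_j|\ge M/2\}$, and let $R$ be the set of positions that contain no element of $\hat A$.
2. Let $\mathcal L$ consist of the full supports $S_{c'}\supseteq\hat A$ with $R\subseteq W(c')$, together with $\hat A$ if it is a punctured support. Use (3) with the prior $\hat\pi(T)\propto(1+gn)^{|T|/2}e^{-\tau\kappa|T|}$ on $\mathcal L$. If $\mathcal L$ is empty, use any prior.

The posterior on $\mathcal L$ is proportional to $\exp\{\tau\sum_{j\in T}(y_j^2/2-\kappa)\}$. Eventually $\tau\ge1-\eta$, so by (4) we may bound the odds with $\tau$ replaced by $1-\eta$. We work on the event $\max_j|\xi_j|\le M/8$, which has probability at least $1-1/p$. All bounds below are uniform in $\theta\in\Theta(a,M)$.

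*The true support is punctured at $i$.* Then $\hat A=S$ and $R=\{i\}$. By (9), each rival adds a covariate $(i,k)$ with $k$ in one fixed residue class modulo $Q$. By (5), the sum of $\exp\{(1-\eta)(\xi_{(i,k)}^2/2-\kappa)\}$ over this class has mean at most $n_0\eta^{-1/2}s^{-(1-\eta)\alpha_1^2}$, which tends to zero.

*The true support is $S_c$.* Let $R_0=\{i:|\theta_{(i,c_i)}|<M/4\}$, which is not random. Then $R_0\subseteq R\subseteq W(c)$ and $S_c\in\mathcal L$.

A punctured rival occurs only if $R=\{i\}$ for some $i$, and it contributes $\exp\{(1-\eta)(\kappa-y_{(i,c_i)}^2/2)\}$. If $R_0=\emptyset$, then $|y_{(i,c_i)}|\ge M/8\ge a$. Otherwise $R_0=\{i\}$, so $i$ is not random and $|y_{(i,c_i)}|\ge a-O_P(1)$. In both cases the contribution vanishes in probability, because $\alpha>\alpha_1$.

Now consider a full rival $S_{c'}$. Let $D\subseteq R$ be the set of positions where $c'$ differs from $c$, and let $d=|D|$. We claim that there is a non-random set $V_d$ with

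$$
|V_d|\le Jd\qquad\text{and}\qquad D\cap R_0\subseteq V_d.\tag{11}
$$

If $|R_0|<Jd$, take $V_d=R_0$. Otherwise, consider all vectors $1_{S_c}+1_{S_{c''}}$, with $c''$ differing from $c$ at exactly $d$ positions, that are annihilated by the $|R_0|$ rows of $H$ indexed by $R_0$. By (10), our rival gives one of them. These vectors have weight $2d$, so by Lemma 3 fewer than $J$ of them span the rest. Let $V_d$ be the set of positions touched by the spanning vectors. This proves (11).

For $i\in W(c)$, define the independent variables

$$
r_i=\sum_{k\equiv c_i\ (\mathrm{mod}\ Q),\ k\ne c_i}\exp\big\{(1-\eta)\big(\xi_{(i,k)}^2-y_{(i,c_i)}^2\big)/2\big\}.
$$

By (10), the full rivals contribute at most $U=\sum_D\prod_{i\in D}r_i$, where the sum is over the non-empty $D\subseteq W(c)$ with $D\cap R_0\subseteq V_{|D|}$.

For $Y\sim N(\vartheta,1)$ and $t>0$, we have $Ee^{-tY^2/2}\le e^{-t\vartheta^2/(2(1+t))}$. Together with Jensen's inequality and (5), this gives

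$$
E[r_i^\eta]\le\Big(n_0\,\eta^{-1/2}\exp\Big\{-\frac{(1-\eta)\theta_{(i,c_i)}^2}{2(1+\eta)}\Big\}\Big)^\eta .
$$

By the choice of $\eta$, this is at most $s^{-c_0}$ for some $c_0>0$ and all large $s$. For $i\notin R_0$ it is at most $s^{-2}$, provided that $C$ is large enough. Since $\min(1,U)\le U^\eta\le\sum_D\prod_{i\in D}r_i^\eta$,

$$
E\min(1,U)\le\sum_{d\ge1}\frac{(Jd\,s^{-c_0}+s^{-1})^d}{d!}\le\sum_{d\ge1}\big(eJs^{-c_0}+es^{-1}\big)^d .
$$

The right-hand side tends to zero because $J=O(\log s)$. $\blacksquare$

### 9.3 Proof of part (ii)

We show that for any fixed prior there is $\theta\in\Theta(\mu,M')$ under which the largest posterior odds of a rival against $S$ diverge in probability. This proves the first claim. Applied to $\bar\pi$, it proves the second by Proposition 1. We may assume that the prior is positive on all our supports, since otherwise some support has posterior probability zero.

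Define $\kappa(T)$ by $\pi(T)(1+gn)^{-|T|/2}=e^{-\tau\kappa(T)}$. The posterior is then proportional to $\exp\{\tau(\|y_T\|^2/2-\kappa(T))\}$. Let $c$ maximize $\kappa(S_c)$, and write $A_i=S_c\setminus\{(i,c_i)\}$. Put

$$
t_l=(1-2^{-l-2}\varepsilon)\sqrt{2\log N}\quad(l=0,1,2),\qquad x=(1-\varepsilon/4)\sqrt{2\log m}.
$$

By (8), $\mu\le t_0+x$ for large $s$.

*Case 1: $\kappa(S_c)-\kappa(A_i)\le t_1^2/2$ for some $i$.* Take any $\theta\in\Theta(\mu,M')$ with support $A_i$. By the choice of $c$, each of the $N$ models $A_i\cup\{(i,k)\}$ has penalty at most $\kappa(A_i)+t_1^2/2$. With probability tending to one, $\max_k|\xi_{(i,k)}|\ge t_2$. One of these models then has odds at least $\exp\{\tau(t_2^2-t_1^2)/2\}$ against the truth, and this diverges.

*Case 2: $\kappa(S_c)-\kappa(A_i)>t_1^2/2$ for all $i$.* Take $\theta\in\Theta(\mu,M')$ with support $S_c$ and all $m$ weak signals equal to $\mu$. Let $x'=\min(x,\mu)$. If a weak covariate has $\xi_j\in[-x',-x'+1]$, then $|y_j|\le t_0+1$. For large $s$, each of these $m$ independent events has probability at least

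$$
e^{-x^2/2}/\sqrt{2\pi}=m^{-(1-\varepsilon/4)^2}/\sqrt{2\pi}.
$$

So one of them occurs with probability tending to one. The corresponding model $A_i$ then has odds at least $\exp\{\tau(t_1^2-(t_0+1)^2)/2\}$ against the truth, and this diverges. $\blacksquare$

## 10. Proofs of Proposition 2 and Corollary 3

**Proof of Proposition 2.** The set $\Theta_w$ is clearly a betamin class. Let $a\in\Theta_w$ have support $S\supsetneq A$. Using the defining property repeatedly, we can order $S\setminus A$ as $j_1,\dots,j_d$ so that

$$
\Phi(-\|a_{S\setminus A}\|)\le e^{-\|a_{S\setminus A}\|^2/2}\le2^{-d}\prod_{l=1}^dw_{j_l}^{A\cup\{j_1,\dots,j_{l-1}\}}.
$$

Hence $\Phi(-\Delta(A,S))$ is at most the sum of the right-hand side over all orderings of $S\setminus A$. The products sum to at most one over all sequences of length $d$. The sum in (K) is therefore at most $\sum_{d\ge1}2^{-d}=1$. Passing to a subclass can only decrease it. $\blacksquare$

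**Proof of Corollary 3.** We use the support constraint argument for convex programs (see Calafiore and Campi, 2005).

For $A\ne\emptyset$, let $\mathcal U_A$ be the closure of the set of vectors $(e^{z_j^T\omega})_{j\le p}$ with $z_j^T\omega\ge0$ for all $j\in A$. By compactness, $\sum_ju_j$ attains its minimum $p_Z(A)$ over $\mathcal U_A$ at some $u^A$. The set $\mathcal U_A$ is closed under coordinatewise geometric means, so $u^A$ is unique by the arithmetic–geometric mean inequality.

Fix $S\neq\emptyset$. The half-spaces $\{\omega:z_j^T\omega\ge0\}$ for $j\in S$ and the convex set $\{\omega:\sum_je^{z_j^T\omega}<p_Z(S)\}$ have empty intersection in $\mathbb R^q$. By Helly's theorem, some subfamily of at most $q+1$ of these sets has empty intersection. The half-spaces all contain the origin, so the subfamily includes the last set. That set is non-empty because $Z$ has an intercept. Thus there is a non-empty $B(S)\subseteq S$ with $|B(S)|\le q$ and $p_Z(B(S))=p_Z(S)$.

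If $B(S)\subseteq A\subseteq S$, then $p_Z(A)=p_Z(S)$ and $u^S\in\mathcal U_A$, so $u^A=u^S$. Let $w^\emptyset$ be uniform, and for $A\neq\emptyset$ set

$$
w_j^A=\frac1{2p}+\frac{u_j^A}{2p_Z(A)} .
$$

Consider the betamin class with $|S|\le s$ and

$$
a_j^2\ge2\log(4p)\ \text{ on }B(S),\qquad a_j^2\ge2\log\big(4\max\{p_Z(S),\log p\}\big)\ \text{ on }S\setminus B(S).
$$

Let $A\subsetneq S$. If $A$ misses some $j\in B(S)$, that covariate satisfies $a_j^2\ge2\log(2/w_j^A)$. Otherwise $u_j^A=u_j^S\ge1$ for every $j\in S\setminus A$, and the same inequality holds for each such $j$. The class is therefore contained in $\Theta_w$, and it satisfies (K) by Proposition 2.

The class also satisfies A2. Its bounds are at least $\sqrt{2\log|S|}$, so the branch $a+L$ of (1) applies. The result follows from Corollary 1(i), after absorbing the factors 4 into $\varepsilon$. $\blacksquare$
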